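# Expected Information Gain about Shapley Values at the Cost of the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

When the coalitions of a cooperative game are expensive to evaluate, its Shapley values can be estimated by fitting a Gaussian process with a Hamming kernel and querying the coalition of largest expected information gain (EIG). For $p$ players at iteration $t$, the best known bound for computing this criterion exactly is $O(p^4+t^3)$.

We reduce the dependence on $p$ from quartic to *near-linear*, for arbitrary lengthscales and designs. The exact EIG costs $O(tp\log^2p)$ operations plus a constant multiple of the cost of forming and inverting the kernel matrix. For $t\ge p$ this is $O(t^\omega)$, where $\omega$ is an exponent of matrix multiplication. The key step is an explicit congruence that reduces the prior covariance of the Shapley values to a Hankel matrix.

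We also prove that this covariance is within an absolute constant of a diagonal-plus-rank-one matrix. At a fixed noise level, this gives a finite-precision algorithm that runs in the time of a $t\times p\times t$ matrix product, up to logarithmic factors. Reductions from orthogonal vectors and clique counting show that this exponent is *conditionally optimal* for every polynomial relation between $p$ and $t$.

## 1 Introduction

The Shapley value (SV; Shapley, 1953) is a standard way of attributing the outcome of a learning procedure to features, data or hyperparameters. In many of these applications one evaluation of the game means retraining a model, so the few affordable evaluations should be chosen with care.

Rundel et al. (2026a) make this choice by *Bayesian experimental design* (BED). Their method ShaplEIG places a Gaussian process (GP) prior on the game and scores each candidate coalition by its *expected information gain* (EIG) about the SVs. Their main theorem computes the score in $O(p^4+t^3)$ operations for $t>p$. The successor ShapleyOG (Rundel et al., 2026b) replaces $p^4$ by $p^2q^2$, using quadrature with $q$ nodes. Its exactness guarantee needs $q\ge p/2$, so the exact bound has remained quartic. We ask how much of this cost is really due to the SVs, and find that almost none of it is.

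*The contributions* of this paper are the following.

- We compute the exact EIG in time near-linear in $p$ (Theorem 3.1). For $t>p$ the cost is $O(t^3)$ with classical matrix multiplication and $O(t^\omega)$ with fast multiplication.
- We solve linear systems in the prior covariance of the SVs in $O(p\log^2p)$ operations, and write out this matrix in the optimal $O(p^2)$ instead of $O(p^4)$ (Theorem B.2).
- We give a preconditioner for it whose quality is independent of $p$ and of the lengthscales (Theorem B.3). This yields a bound on *bit* complexity in which the $t^\omega$ term also disappears (Theorem 3.2).
- We prove matching conditional lower bounds (Theorem 3.3).

## 2 Methodological Background

### 2.1 Shapley Values

Let $P=\{1,\dots,p\}$ with $p\ge2$, and identify a coalition $S\subseteq P$ with its indicator $\mathbf 1_S\in\{0,1\}^p$. The SVs of a game $\nu:2^P\to\mathbb R$ are

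$$\phi_i(\nu)=\sum_{S\subseteq P\setminus\{i\}}\frac{\nu(S\cup\{i\})-\nu(S)}{p\binom{p-1}{|S|}}.$$

The vector $\boldsymbol\phi(\nu)$ is linear in $\nu$. It gives zero to null players and equal values to symmetric players, and its entries sum to $\nu(P)-\nu(\emptyset)$.

### 2.2 Bayesian Experimental Design

We use the model of Rundel et al. (2026a). The game is a centered GP with the Hamming kernel

$$k_\xi(\mathbf x,\mathbf x')=\prod_{j=1}^p\beta_j^{[x_j\ne x'_j]},\qquad \beta_j=\exp(-\ell_j^{-2})\in(0,1).$$

At iteration $t$, the coalitions $\mathbf x^{(1)},\dots,\mathbf x^{(t-1)}$ have been evaluated, and $\mathbf x^{(t)}=\mathbf z$ is a candidate. Observations are $y_i=\nu(\mathbf x^{(i)})+\epsilon_i$, with independent Gaussian noise of variance $\sigma^2>0$. The design and the lengthscales $\ell_j$ are treated as fixed. The criterion is the conditional mutual information

$$\mathrm{EIG}(\mathbf z)=I(\boldsymbol\phi;y_t\mid y_{<t}).$$

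**Computational Cost.** Exact bounds count arithmetic operations, comparisons, exponentials and logarithms at unit cost, with roots of unity available as constants. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. We write $\mathsf{MM}(t,p)=O(t^\omega+pt^{\omega-1})$ for the cost of multiplying a $t\times p$ by a $p\times t$ matrix, and $\omega_\gamma$ for the exponent of this product when $p=t^\gamma$. Appendix A lists the standard algorithms we use.

## 3 Fast BED for SV Estimation

> **Algorithm 1: Exact EIG**
>
> **Require:** $\beta_1,\dots,\beta_p$, $\sigma^2$, coalitions $\mathbf x^{(1)},\dots,\mathbf x^{(t)}$
> 1. Compute the linear term $\mathbf B=\mathrm{Cov}(\boldsymbol\phi,\mathbf y)$ (Theorem B.1).
> 2. Solve $\mathbf M\mathbf Y=\mathbf B$ without forming $\mathbf M=\mathrm{Cov}(\boldsymbol\phi)$ (Theorem B.2).
> 3. Form $\mathbf K=\mathrm{Cov}(\mathbf y)$ and $\mathbf K'=\mathbf K-\mathbf B^\top\mathbf Y$.
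> 4. **return** $\frac12\log(\mathbf K'^{-1})_{tt}-\frac12\log(\mathbf K^{-1})_{tt}$.

### 3.1 GP Surrogate in the Fourier Basis

Put $a_j=(1+\beta_j)/2$ and $b_j=(1-\beta_j)/2$, so that $a_j+b_j=1$ and $0<b_j<1/2$. Define

$$\chi_S(\mathbf x)=\prod_{j\in S}(2x_j-1),\qquad \pi(S)=\prod_{j\in S}b_j\prod_{j\notin S}a_j .$$

The $j$-th factor of the kernel is $a_j+b_j(2x_j-1)(2x'_j-1)$. Expanding the product shows that $\nu$ has the law of $\sum_S\sqrt{\pi(S)}\,g_S\chi_S$, with independent standard normal $g_S$.

The properties in Section 2.1 give $\boldsymbol\phi(\chi_S)=c_{|S|}\mathbf 1_S$, where $c_k=2/k$ for odd $k$ and $c_k=0$ for even $k$. The *linear term* and the *quadratic term* of ShaplEIG are therefore

$$\mathbf B_{\mathbf x}:=\mathrm{Cov}(\boldsymbol\phi,\nu(\mathbf x))=\sum_S\pi(S)c_{|S|}\chi_S(\mathbf x)\mathbf 1_S,\qquad
\mathbf M=\sum_S\pi(S)c_{|S|}^2\mathbf 1_S\mathbf 1_S^\top. \tag{1}$$

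The singletons alone make $\mathbf M$ positive definite.

### 3.2 Closed-form EIG

Let $\mathbf y=(y_1,\dots,y_t)$. Its covariance $\mathbf K$ is the $t\times t$ kernel matrix plus $\sigma^2\mathbf I$, and the columns of $\mathbf B$ are the vectors $\mathbf B_{\mathbf x^{(i)}}$. Gaussian conditioning gives

$$\mathbf K':=\mathrm{Cov}(\mathbf y\mid\boldsymbol\phi)=\mathbf K-\mathbf B^\top\mathbf M^{-1}\mathbf B,\qquad \sigma^2\mathbf I\preceq\mathbf K'\preceq\mathbf K .$$

The lower bound holds because the noise is independent of $\nu$. Writing the mutual information as a difference of entropies of $y_t$, we get

$$\mathrm{EIG}(\mathbf z)=\frac12\log\frac{\mathrm{Var}(y_t\mid y_{<t})}{\mathrm{Var}(y_t\mid y_{<t},\boldsymbol\phi)}
=\frac12\log\frac{(\mathbf K'^{-1})_{tt}}{(\mathbf K^{-1})_{tt}}. \tag{2}$$

ShaplEIG inverts the posterior covariance of the SVs. Equation (2) inverts only their *prior* covariance, whose structure does not depend on the design.

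### 3.3 Efficient Computation

**Exact EIG Computation.** Our first result places no restriction on the design, the lengthscales, or the relative size of $t$ and $p$.

**Theorem 3.1.** *The EIG of a candidate coalition about the SVs can be computed exactly and deterministically in*

$$O\big(tp\log^2p+\mathsf{MM}(t,p)+t^\omega\big)$$

*operations. This is $O(t^\omega)$ for $t\ge p$, and $O\big(p\,(t\log^2p+t^{\omega-1})\big)$ for $t\le p$.*

*Proof.* We run Algorithm 1, relying on two theorems from Appendix B.1. Theorem B.1 gives each column of $\mathbf B$ in $O(p\log^2p)$ operations, and Theorem B.2 applies $\mathbf M^{-1}$ to it at the same cost. Since

$$\log k_\xi(\mathbf x,\mathbf x')=\sum_j(x_j+x'_j-2x_jx'_j)\log\beta_j, \tag{3}$$

step 3 takes two $t\times p\times t$ products and $O(tp+t^2)$ further operations. Step 4 inverts two positive definite matrices in $O(t^\omega)$. The output is correct by (2). ∎

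At the first iteration of ShaplEIG, where $t=p+2$, the cost falls from $O(p^4)$ to $O(p^\omega)$. Any $\omega>9/4$ is admissible (OpenAI, 2026).

**Vectorized EIG Computation.** A candidate set $W$ can be processed in batches of $t$. For each batch, form $\mathbf K$ and $\mathbf K'$ on the design together with the batch. The variances in (2) are the diagonal entries of the Schur complements of the design blocks. The cost is $\lceil|W|/t\rceil$ times the bound of Theorem 3.1. For $t\ge p$ it is $O(t^\omega+|W|t^{\omega-1})$, in place of $O(p^4+t^3+|W|t^2)$.

**Updates between Refits.** While $W$ and the lengthscales stay fixed, store $\mathbf B_{\mathbf z}$ and $\mathbf M^{-1}\mathbf B_{\mathbf z}$ for $\mathbf z\in W$. An entry of $\mathbf G\in\{\mathbf K,\mathbf K'\}$, extended to the candidates, then costs $O(p)$.

Store also $\mathbf r_{\mathbf z}=\mathbf T^{-1}\mathbf G_{X\mathbf z}$, where $\mathbf T$ is the lower Cholesky factor of the design block $\mathbf G_{XX}$. The conditional variance at $\mathbf z$ is $V_{\mathbf z}=\mathbf G_{\mathbf{zz}}-\|\mathbf r_{\mathbf z}\|^2$. Selecting $\mathbf z^*$ appends the single entry $(\mathbf G_{\mathbf z\mathbf z^*}-\mathbf r_{\mathbf z}^\top\mathbf r_{\mathbf z^*})/\sqrt{V_{\mathbf z^*}}$ to $\mathbf r_{\mathbf z}$. An iteration thus costs $O(|W|(p+t))$, compared with $O(t^2+t|W|+p^3+p^2|W|)$ in ShapleyOG.

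**SV Computation and Variants.** The posterior mean $\mathbf B_X\mathbf K_{XX}^{-1}\mathbf y_X$ of the SVs is available within the bound of Theorem 3.1. All the bounds above also hold for the odd GP of ShapleyOG. Its kernel $\frac12\big(k_\xi(\mathbf x,\mathbf x')-k_\xi(\mathbf x,\mathbf 1-\mathbf x')\big)$ retains the sets $S$ of odd size, which leaves (1) unchanged.

### 3.4 Finite Precision and Optimality

Exact Hankel computations can be numerically unstable, so we give a second algorithm with a bound on bit operations. In the *$L$-bit EIG problem*, all $\beta_j\in(0,1)$ and $\sigma^2\in(0,1]$ are multiples of $2^{-L}$, and the EIG is required to additive error $2^{-L}$. The notation $\tilde O$ hides factors polynomial in $L$ and $\log(tp)$.

**Theorem 3.2.** *The $L$-bit EIG problem can be solved deterministically with $\tilde O(1)$ integer products of $t\times p$ by $p\times t$ zero-one matrices and $\tilde O(tp+t^2/\sigma^2)$ further bit operations. For fixed $\sigma^2$ and $p\le t^\gamma$, the total is $t^{\omega_\gamma+o(1)}\mathrm{poly}(L)$.*

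*Proof.* See Appendix B.2. The main step is Theorem B.3, which bounds $\mathbf M$ from both sides by constant multiples of an explicit diagonal-plus-rank-one matrix. ∎

The next theorem shows what a smaller exponent would imply. The exponent $1+\gamma$ corresponds to reading the design.

**Theorem 3.3.** *Fix a dyadic $\sigma^2\in(0,1]$, $\gamma>0$ and $\kappa\ge1+\gamma$. Suppose that the $L$-bit EIG problem with at most $t$ coalitions and at most $t^\gamma$ players can be solved in time $t^\kappa\,\mathrm{poly}(L)$. Then, up to factors polylogarithmic in $n$:*

*(a) an orthogonal pair in two lists of $n$ binary vectors of dimension at most $\log^2n$ can be detected in time $n^\kappa$;*

*(b) if $\gamma\ge1/2$, the 5-cliques of a 5-partite graph with parts of sizes $n,n,n,n,\lfloor n^{2\gamma}\rfloor$ can be counted in time $n^{2\kappa}$;*

*(c) if $\gamma\ge1$, the triangles of a tripartite graph with parts of sizes $n,n,\lfloor n^\gamma\rfloor$ can be counted in time $n^\kappa$.*

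*Proof.* See Appendix B.3. From the EIG we recover an ordinary GP variance, from such variances a kernel sum, and from kernel sums the three answers. ∎

For $\gamma\le1/2$ we have $\omega_\gamma=2$ (Uznański, 2026). By (a), any $\kappa<2$ would refute the Orthogonal Vectors hypothesis, and hence the Strong Exponential Time Hypothesis (Williams, 2005).

The standard algorithms for (b) and (c) use one matrix product, with exponents $2\omega_\gamma$ and $\omega_\gamma$ (Itai & Rodeh, 1978; Eisenbrand & Grandoni, 2004). If these exponents are optimal and the Orthogonal Vectors hypothesis holds, then the exponent in Theorem 3.2 is optimal for every $\gamma>0$ among algorithms that read their input.

## 4 Related Work

The model and the bound that we improve are due to Rundel et al. (2026a). Rundel et al. (2026b) express the entries of $\mathbf M$ as double integrals and update the EIG through bordered Cholesky factors. They also split the GP into even and odd parts, building on Fumagalli et al. (2026), and our lower bound uses this split. Zhou et al. (2026) obtain $\mathbf M$ in $O(p)$ operations when the kernel is invariant under all permutations of the players, which excludes player-specific lengthscales. For the linear term, Mohammadi et al. (2025; 2026) give exact $O(p^2)$ algorithms, and the latter paper also gives cheaper certified approximations.

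Several of our ingredients are classical.

- Lemma 1 is a routine transposed product tree (Bostan et al., 2003). We use it as a tool and claim no novelty for it.
- Lemma 2 carries over to $\mathbf M$ the identity between first- and second-order inclusion probabilities in conditional Poisson sampling (Chen et al., 1994).
- The congruence between Loewner and Hankel matrices in Lemma 4 goes back to Fiedler (1984).
- Reversing the mutual information as in (2) is familiar from Houlsby et al. (2011).
- Lemma 6 is a finite-precision form of the usual analysis of greedy coordinate descent (Nutini et al., 2015).
- Lemma 8 adapts the three-instance argument with which Backurs et al. (2017) proved quadratic hardness of Gaussian kernel regression.

## 5 Conclusion

Targeting the SVs adds only a near-linear term to the linear algebra that the GP surrogate already requires. At a fixed noise level and high accuracy, the exponent of the EIG is that of one rectangular matrix product, under the hypotheses of Section 3.4.

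Our results are asymptotic, and we report no experiments. The constant in Theorem B.3 is not optimized, and the factor $1/\sigma^2$ in Theorem 3.2 is large for nearly noiseless GPs. We do not accelerate hyperparameter fitting. For $p\le t^\gamma$ with $\gamma<1$, we leave open whether *exact* computation needs the term $t^\omega$.

## A Background

We use the following deterministic algorithms.

**Polynomials.** Two polynomials of degree $n$ can be multiplied in $O(n\log n)$ operations. For $w$-bit integer coefficients, $n\,\mathrm{poly}(w,\log n)$ bit operations suffice. Expanding a product of $n$ linear factors takes $O(n\log^2n)$ operations, as does multiplying an $n\times n$ Vandermonde matrix or its transpose by a vector (Pan, 2001).

**Linear Systems.** A nonsingular $n\times n$ Toeplitz system can be solved in $O(n\log^2n)$ operations (Brent et al., 1980). Reversing the rows gives the same bound for Hankel systems. A positive definite matrix can be inverted in $O(n^\omega)$ operations (Strassen, 1969).

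**Integer Matrices.** The exponent $\omega_\gamma$ is approached by recursive bilinear algorithms with rational constants. On zero-one inputs they use numbers of $O(\log t)$ bits, so a $t\times t^\gamma\times t$ product takes $t^{\omega_\gamma+o(1)}$ bit operations.

## B Methodology

### B.1 Exact Computation

We first treat the linear term and products with $\mathbf M$, and then the inverse of $\mathbf M$.

**Theorem B.1.** *For $\mathbf x\in\{0,1\}^p$ and $\mathbf v\in\mathbb R^p$, each of $\mathbf B_{\mathbf x}$, $\mathrm{diag}(\mathbf M)$ and $\mathbf M\mathbf v$ can be computed in $O(p\log^2p)$ operations.*

*Proof.* All three are instances of one computation.

**Lemma 1 – Leave-one-out products.** *Let $f_1,\dots,f_p$ be polynomials in $\zeta$ of degree at most one over $\mathbb R$ or $\mathbb R[\theta]/(\theta^2)$. Let $\Lambda$ be a linear functional, given by its values on $1,\zeta,\dots,\zeta^p$. Then all $p$ values $\Lambda(\zeta\prod_{j\ne i}f_j)$ can be computed in $O(p\log^2p)$ operations.*

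*Proof.* Arrange the players in a balanced binary tree, and compute $F_I=\prod_{j\in I}f_j$ at every node $I$, from the leaves upward. Define

$$\psi_I(k)=\Lambda\Big(\zeta^k\prod_{j\notin I}f_j\Big),\qquad 0\le k\le|I| .$$

These values are given at the root. If $I$ has children $J$ and $J'$, then

$$\psi_J(k)=\sum_{l=0}^{|J'|}\big([\zeta^l]F_{J'}\big)\,\psi_I(k+l),$$

which is one convolution of length $O(|I|)$. Both passes thus cost $O(p\log p)$ per level. The required values are $\psi_{\{i\}}(1)$. ∎

**Combining the results.** Take $\Lambda(\zeta^k)=c_k$ and $f_j=a_j+b_j(2x_j-1)\zeta$. By (1), the $i$-th output times $b_i(2x_i-1)$ is the $i$-th entry of $\mathbf B_{\mathbf x}$.

Next take $\Lambda(\zeta^k)=c_k^2$ and $f_j=a_j+b_j(1+\theta v_j)\zeta$. The $i$-th output times $b_i(1+\theta v_i)$ is

$$\sum_{S\ni i}\pi(S)c_{|S|}^2\prod_{j\in S}(1+\theta v_j)\equiv\mathbf M_{ii}+\theta\,(\mathbf M\mathbf v)_i\pmod{\theta^2}.\qquad∎$$

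**Theorem B.2.** *For every $\mathbf v\in\mathbb R^p$, the vector $\mathbf M^{-1}\mathbf v$ can be computed exactly in $O(p\log^2p)$ operations. All entries of $\mathbf M$ can be computed in $O(p^2)$ operations.*

*Proof.* We show that the off-diagonal entries are divided differences, remove repeated lengthscales, and transform what remains into a Hankel matrix. Put $\lambda_j=a_j/b_j$.

**Lemma 2 – Divided differences.** *For all $i,j\in P$,*

$$(\lambda_i-\lambda_j)\mathbf M_{ij}=\lambda_i\mathbf M_{ii}-\lambda_j\mathbf M_{jj}.$$

*Proof.* Let $i\ne j$. By (1), $\mathbf M_{ii}-\mathbf M_{ij}$ is a sum over the sets that contain $i$ but not $j$. Since $\lambda_i\pi(T\cup\{i\})=\pi(T)$ for $i\notin T$,

$$\lambda_i(\mathbf M_{ii}-\mathbf M_{ij})=\sum_{T\subseteq P\setminus\{i,j\}}\pi(T)\,c_{|T|+1}^2 .$$

The right side is symmetric in $i$ and $j$, which gives the claim. ∎

Sort the players into classes $G_1,\dots,G_m$ of equal $\lambda_j$, with distinct values $\mu_1,\dots,\mu_m$. Let $\mathbf E\in\mathbb R^{p\times m}$ have columns $\mathbf 1_{G_g}/|G_g|$, and put $\mathbf C=\mathbf E^\top\mathbf M\mathbf E\succ0$. By (1), $\mathbf M$ commutes with all permutations within classes. Hence $d_g=\mathbf M_{ii}-\mathbf M_{ij}$ is the same for all distinct $i,j\in G_g$. For singleton classes set $d_g=1$.

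**Lemma 3 – Repeated lengthscales.** *Write $\mathbf v=\mathbf v_0+\sum_{g=1}^m\mathbf v_g$, where $\mathbf v_0$ is constant on each class and $\mathbf v_g$ is supported on $G_g$ with sum zero. Then every $d_g$ is positive, and*

$$\mathbf M^{-1}\mathbf v=\mathbf E\mathbf C^{-1}\mathbf E^\top\mathbf v_0+\sum_{g=1}^m\mathbf v_g/d_g .$$

*Proof.* For distinct $i,j\in G_g$, symmetry gives $\mathbf M(\mathbf e_i-\mathbf e_j)=d_g(\mathbf e_i-\mathbf e_j)$. So $d_g>0$ and $\mathbf M\mathbf v_g=d_g\mathbf v_g$.

The range of $\mathbf E$ is the fixed space of the permutations within classes, so $\mathbf M^{-1}$ preserves it. Thus $\mathbf M\mathbf E\mathbf w=\mathbf v_0$ for some $\mathbf w$. Multiplying by $\mathbf E^\top$ gives $\mathbf w=\mathbf C^{-1}\mathbf E^\top\mathbf v_0$. ∎

**Lemma 4 – Hankel form.** *Let $Q(\zeta)=\prod_g(\zeta-\mu_g)$ and $\mathbf V_{kg}=\mu_g^k/Q'(\mu_g)$ for $0\le k<m$. Then $\mathbf H=\mathbf V\mathbf C\mathbf V^\top$ is a positive definite Hankel matrix.*

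*Proof.* The matrix $\mathbf V$ is a Vandermonde matrix with distinct nodes and nonzero column scalings. It is therefore invertible, and $\mathbf H\succ0$.

Put $u_g=\mu_g\mathbf M_{ii}$ for any $i\in G_g$. Averaging Lemma 2 over two classes gives $(\mu_g-\mu_h)\mathbf C_{gh}=u_g-u_h$ for all $g,h$. For $k\le m-2$ we have $\sum_g\mathbf V_{kg}=0$, because this sum is the coefficient of $\zeta^{m-1}$ in the Lagrange interpolant of $\zeta^k$. Hence, for $k,l\le m-2$,

$$\mathbf H_{k+1,l}-\mathbf H_{k,l+1}=\sum_{g,h}\mathbf V_{kg}\mathbf V_{lh}(\mu_g-\mu_h)\mathbf C_{gh}=\sum_{g,h}\mathbf V_{kg}\mathbf V_{lh}(u_g-u_h)=0.\qquad∎$$

**Combining the results.** By Theorem B.1 and Appendix A, each of the following steps costs $O(p\log^2p)$.

1. Choose distinct $i_g,j_g$ in every class with at least two players. The single product $\mathbf M\sum_g(\mathbf e_{i_g}-\mathbf e_{j_g})$ has entry $d_g$ at position $i_g$.
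2. Expand $Q$ and evaluate $Q'$ at all $\mu_g$.
3. Apply $\mathbf V\mathbf E^\top\mathbf M\mathbf E\mathbf V^\top$ to the first and last unit vectors. These two columns contain all $2m-1$ parameters of $\mathbf H$.
4. Evaluate the formula of Lemma 3, using $\mathbf C^{-1}=\mathbf V^\top\mathbf H^{-1}\mathbf V$ and one Hankel solve.

For the second claim, compute $\mathrm{diag}(\mathbf M)$ and the $d_g$. Each off-diagonal entry then takes constant time. It equals $\mathbf M_{ii}-d_g$ within a class and is given by Lemma 2 otherwise. ∎

### B.2 Computation in Finite Precision

Define

$$R=\sum_j\frac{b_j}{a_j},\qquad \mathbf N=\mathrm{diag}(a_jb_j)+\mathbf b\mathbf b^\top,\qquad \mathbf N_0=\frac{\mathbf N}{(1+R)^2}.$$

**Theorem B.3.** *For all $p$ and all lengthscales, $\mathbf N_0\preceq\mathbf M\preceq1300\,\mathbf N_0$.*

*Proof.* Under $\pi$, player $j$ belongs to $S$ independently with probability $b_j$, so $\mathbf N=\mathbb E_\pi[\mathbf 1_S\mathbf 1_S^\top]$. Fix $\mathbf v$ and write $v(S)=\sum_{j\in S}v_j$. For $k\ge1$ let

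$$h_k=\sum_{|S|=k}\pi(S)\big(v(S)/k\big)^2,\qquad h=\sum_{k\text{ odd}}h_k .$$

Then $\mathbf v^\top\mathbf M\mathbf v=4h$ and $\mathbf v^\top\mathbf N\mathbf v=\sum_kk^2h_k$.

**Lower bound.** The mean of $\mathbf v$ on a set of size $k+1\ge2$ is the average of its means on the subsets of size $k$. Jensen's inequality and $\pi(S)=(b_i/a_i)\pi(S\setminus\{i\})$ for $i\in S$ therefore give

$$(k+1)h_{k+1}\le Rh_k\qquad(k\ge1).$$

For odd $k\ge3$, applying this twice yields $k^2h_k\le\frac32R^2h_{k-2}$. Hence $\sum_{k\text{ odd}}k^2h_k\le(1+\frac32R^2)h$. To bound the even terms, note that for odd $k$,

$$(k+1)^2h_{k+1}\le2Rk\,h_k\le(R^2+k^2)h_k .$$

Adding the odd and even terms gives

$$\mathbf v^\top\mathbf N\mathbf v\le(2+4R^2)h\le(1+R)^2\,\mathbf v^\top\mathbf M\mathbf v.$$

**Upper bound.** For $k\ge1$ we have $\int_0^1u(1-u)^k\,du=\frac1{(k+1)(k+2)}\ge\frac1{6k^2}$. Thus

$$\mathbf v^\top\mathbf M\mathbf v\le24\int_0^1u\;\mathbb E_\pi\big[v(S)^2(1-u)^{|S|}\big]\,du .$$

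Write $\pi(S)(1-u)^{|S|}=Z_u\pi_u(S)$. Here $Z_u=\prod_j(1-b_ju)$, and $\pi_u$ is the product distribution with inclusion probabilities $q_j=b_j(1-u)/(1-b_ju)$. These satisfy

$$0\le b_j-q_j=\frac{a_jb_ju}{1-b_ju}\le ub_j .$$

As $q_j\le b_j<1/2$, the variance of $v(S)$ under $\pi_u$ is at most $D=\sum_ja_jb_jv_j^2$. By Cauchy–Schwarz, its mean has absolute value at most $|\mathbf b^\top\mathbf v|+u\sqrt{RD}$. Since $\mathbf v^\top\mathbf N\mathbf v=D+(\mathbf b^\top\mathbf v)^2$, a second application of Cauchy–Schwarz gives

$$\mathbb E_{\pi_u}[v(S)^2]\le(2+u^2R)\,\mathbf v^\top\mathbf N\mathbf v .$$

From $a_j\ge1/2$ we get $Z_u\le e^{-uR/2}\le\sqrt e\,e^{-u(1+R)/2}$. Extending the integral to $[0,\infty)$ and using $R\le(1+R)^2/4$,

$$\mathbf v^\top\mathbf M\mathbf v\le24\sqrt e\left(\frac8{(1+R)^2}+\frac{96R}{(1+R)^4}\right)\mathbf v^\top\mathbf N\mathbf v\le768\sqrt e\;\mathbf v^\top\mathbf N_0\mathbf v .$$

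Finally, $768\sqrt e<1300$. ∎

*Proof of Theorem 3.2.* Put $\bar L=L+\lceil\log_2(2tp)\rceil$. Call an approximation *accurate* if its absolute error can be made $2^{-c\bar L}$, for any prescribed constant $c$, within the stated cost. All numbers are stored in fixed point.

**Lemma 5 – Solving in the prior covariance.** *Accurate approximations of $\mathbf B_{\mathbf x}$ and $\mathbf M^{-1}\mathbf B_{\mathbf x}$ can be computed in $\tilde O(p)$ bit operations.*

*Proof.* Run the algorithm of Theorem B.1 with $w$ fractional bits, for $\|\mathbf v\|_1\le2^{O(\bar L)}$. Perform each convolution exactly on scaled integers and round its result.

Because $a_j+b_j=1$, the coefficients of each $F_I$ have absolute sum at most $1$ in the $\theta^0$ part and at most $\|\mathbf v\|_1$ in the $\theta^1$ part. The same holds for the complementary products, and $|c_k|\le2$. All exact intermediate values are therefore bounded by $2^{O(\bar L)}$.

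Each output of a convolution is a sum of $O(p)$ products. While errors remain below one, a level of the tree multiplies them by at most $2^{O(\bar L)}$ and adds $2^{-w}$. There are $O(\log p)$ levels, so some $w=O(\bar L^2)$ gives accurate values of $\mathbf B_{\mathbf x}$ and $\mathbf M\mathbf v$ in $\tilde O(p)$ bit operations.

Starting from $\mathbf v=\mathbf 0$, now iterate

$$\mathbf v\leftarrow\mathbf v+\tfrac1{1300}\mathbf N_0^{-1}(\mathbf B_{\mathbf x}-\mathbf M\mathbf v).$$

The preconditioner takes $O(p)$ arithmetic operations to apply, since

$$(\mathbf N^{-1})_{ij}=\frac{[i=j]}{a_ib_i}-\frac1{(1+R)a_ia_j}.$$

By Theorem B.3, each step contracts the error in the $\mathbf N_0$-norm by a factor $1-1/1300$. Perturbations of size $\eta$ per step accumulate to at most $1300\eta$ in this norm.

As $b_j\ge2^{-L-1}$ and $R\le p$, the $\mathbf N_0$-norm is within a factor $2^{O(\bar L)}$ of the Euclidean norm. So the iterates stay bounded by $2^{O(\bar L)}$, and $O(\bar L)$ steps suffice. ∎

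**Lemma 6 – One entry of an inverse.** *Let $\mathbf G\succeq\sigma^2\mathbf I$ be a $t\times t$ matrix with diagonal entries at most $2$. From accurate entries of $\mathbf G$, an accurate value of $(\mathbf G^{-1})_{tt}$ can be computed in $\tilde O(t^2/\sigma^2)$ bit operations.*

*Proof.* Let $\eta=2^{-c\bar L}$ for an integer $c\ge1$. Take a symmetric $\tilde{\mathbf G}$ with $O(\bar L)$-bit entries and $\|\tilde{\mathbf G}-\mathbf G\|\le\eta$. Then $\tilde{\mathbf G}\succeq\frac12\sigma^2\mathbf I$, its diagonal is at most $4$, and $\|\tilde{\mathbf G}^{-1}-\mathbf G^{-1}\|\le2\eta/\sigma^4$.

Start from $\mathbf w=\mathbf 0$ and maintain $\mathbf r=\mathbf e_t-\tilde{\mathbf G}\mathbf w$. Choose $i$ maximizing $|r_i|$, and stop if $|r_i|\le\eta$. Otherwise add to $w_i$ the signed power of two $\Delta$ with $1/8<\Delta/r_i\le1/4$, and repeat.

In each step the potential $\Psi=\mathbf r^\top\tilde{\mathbf G}^{-1}\mathbf r$ decreases by

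$$2\Delta r_i-\Delta^2\tilde{\mathbf G}_{ii}\ge\frac{r_i^2}8\ge\frac{\|\mathbf r\|^2}{8t}\ge\frac{\sigma^2}{16t}\Psi .$$

It starts at no more than $2/\sigma^2$ and is at least $\eta^2/8$ before every step. Hence there are $O(t\bar L/\sigma^2)$ steps of $O(t)$ operations each. Every $\Delta$ is a multiple of $\eta/8$, and $\Psi$ bounds both $\mathbf r$ and $\mathbf w$, so these operations are exact on $O(\bar L)$ bits. At termination, $|w_t-(\tilde{\mathbf G}^{-1})_{tt}|\le2\sqrt t\,\eta/\sigma^2$. ∎

**Combining the results.** Lemma 5 gives accurate $\mathbf B$ and $\mathbf M^{-1}\mathbf B$ in $\tilde O(tp)$ bit operations. Round their entries and the numbers $\log\beta_j$ to $O(\bar L)$ bits. Splitting by sign and bit position turns the two products in step 3 of Algorithm 1 into $O(\bar L^2)$ zero-one products. With $t^2$ exponentials in (3), we obtain accurate $\mathbf K$ and $\mathbf K'$.

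Both matrices satisfy the hypothesis of Lemma 6. For each of them $(\mathbf G^{-1})_{tt}\ge1/\mathbf G_{tt}\ge1/2$, so the logarithms in (2) are accurate too. ∎

### B.3 Lower Bounds

*Proof of Theorem 3.3.* Constants in this subsection may depend on the fixed $\sigma^2$ and $\gamma$. The first step removes the SVs from the problem.

**Lemma 7 – GP variances from the EIG.** *Consider a Hamming GP with $L$-bit parameters and a design $X$ of $n$ coalitions. Its posterior variance $V=\mathrm{Var}(\nu(\emptyset)\mid\mathbf y_X)$ can be recovered to error $O(n^22^{-L})$ from one $L$-bit EIG instance with $t=2n+1$ and one additional player.*

*Proof.* Give the new player the factor $\beta_0=2^{-L}$. Let the design consist of $(\mathbf x,0)$ and its complement for each $\mathbf x\in X$. Let the candidate be $\emptyset$.

Split the enlarged GP as $\nu_++\nu_-$, according to whether $|S|$ is even or odd in Section 3.1. For each complementary pair, the sum and the difference of the two observations, divided by $\sqrt2$, observe $\sqrt2\nu_+$ and $\sqrt2\nu_-$ with noise variance $\sigma^2$. The even process and its observations are independent of the odd process and its observations.

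The SVs are a function of $\nu_-$, and they determine $\nu_-(\emptyset)=-\frac12\sum_i\phi_i$. Writing $V_\pm$ for the posterior variance of $\sqrt2\nu_\pm(\emptyset)$, equation (2) becomes

$$\mathrm{EIG}(\emptyset)=\frac12\log\frac{\sigma^2+(V_++V_-)/2}{\sigma^2+V_+/2}.$$

On coalitions without the new player, $\sqrt2\nu_\pm$ has the kernel $k_\xi(\mathbf x,\mathbf x')\pm\beta_0k_\xi(\mathbf x,\mathbf 1-\mathbf x')$. So $V_\pm$ is given by the formula $V=1-\mathbf k^\top\mathbf K_{XX}^{-1}\mathbf k$ with every kernel value changed by at most $\beta_0$. The noisy kernel matrices are at least $\sigma^2\mathbf I$ and differ by at most $n\beta_0$ in norm, and the vectors have norm $O(\sqrt n)$. Hence $|V_\pm-V|=O(n^2\beta_0)$, and

$$\mathrm{EIG}(\emptyset)=\frac12\log\frac{\sigma^2+V}{\sigma^2+V/2}+O(n^22^{-L}).$$

The main term has derivative at least $\sigma^2/12$ for $V\in[0,1]$, so we can solve for $V$ to the stated accuracy. ∎

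**Lemma 8 – Kernel sums from GP variances.** *Let $\mathbf u_1,\dots,\mathbf u_n,\mathbf v_1,\dots,\mathbf v_n\in\{0,1\}^d$, with $n\ge2$. Let $L_0\ge\log_2n$, and let $\beta\in(0,1)$ be a multiple of $2^{-L_0}$ with $\beta^d\ge2^{-L_0}$. Then*

$$\Pi=\sum_{i,j}\beta^{2\langle\mathbf u_i,\mathbf v_j\rangle}$$

*can be recovered to error $2^{-L_0}$ from three EIG instances with $t=O(n)$, $p=O(d+\log n)$ and $L=O(L_0\log n)$.*

*Proof.* Encode each bit by four players with factor $\beta$. For the $\mathbf u_i$ use $0\mapsto1001$ and $1\mapsto0101$. For the $\mathbf v_j$ use $0\mapsto1100$ and $1\mapsto1010$. Every encoded vector has weight $2d$, and the encodings of $\mathbf u_i$ and $\mathbf v_j$ are at distance $2d+2\langle\mathbf u_i,\mathbf v_j\rangle$.

Let $m=\lceil\log_2n\rceil$, and let $\tau_i$ be the $m$-bit expansion of $i-1$ followed by its complement. Add $4m$ players with a small factor $\delta$. Append $(\tau_i,\mathbf 0)$ to the encoding of $\mathbf u_i$ and $(\mathbf 0,\tau_j)$ to that of $\mathbf v_j$. Call the resulting sets $X_1$ and $X_2$. The kernel value is

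- $\beta^{2d}\delta^m$ between any point and $\emptyset$;
- $\beta^{2d}\delta^{2m}\beta^{2\langle\mathbf u_i,\mathbf v_j\rangle}$ between the $i$-th point of $X_1$ and the $j$-th point of $X_2$;
- at most $\delta$ between any two distinct points.

For $X\in\{X_1,X_2,X_1\cup X_2\}$, the variance in Lemma 7 is therefore $1-\beta^{4d}\delta^{2m}F(X)$, where $F(X)=\mathbf 1^\top\mathbf K_{XX}^{-1}\mathbf 1$. Let $\mathbf G$ be the noisy kernel matrix of $X_1\cup X_2$, and let $\mathbf G_0$ be its block-diagonal part. Then

$$F(X_1)+F(X_2)-F(X_1\cup X_2)=(\mathbf G_0^{-1}\mathbf 1)^\top(\mathbf G-\mathbf G_0)(\mathbf G^{-1}\mathbf 1).$$

For $n\delta\le1/4$, the Neumann series in the maximum norm shows that all entries of the two outer vectors are $(1+O(n\delta))/(1+\sigma^2)$. The middle matrix has nonnegative entries, so the right side equals

$$\big(1+O(n\delta)\big)\,\frac{2\beta^{2d}\delta^{2m}}{(1+\sigma^2)^2}\;\Pi .$$

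Since $\Pi\le n^2$, choosing $\delta=2^{-cL_0}$ for a large integer constant $c$ makes the resulting error in $\Pi$ at most $2^{-L_0-1}$. All scale factors that we divide by are at least $2^{-O(L_0\log n)}$. So Lemma 7 with $L=O(L_0\log n)$ is sufficiently precise. ∎

**Lemma 9 – Products of inner products.** *Fix $r$. Let $\mathbf u_i^{(l)},\mathbf v_j^{(l)}$ for $i,j\le n$ and $l\le r$ be binary vectors, whose dimensions summed over $l$ equal $d\le n^{O(1)}$. Then*

$$\sum_{i,j}\prod_{l=1}^r\langle\mathbf u_i^{(l)},\mathbf v_j^{(l)}\rangle$$

*can be computed exactly from $O(1)$ EIG instances with $t=O(n)$, $p=O(d+\log n)$ and $L=O(\log^2n)$.*

*Proof.* First consider a single pair of lists of dimension at most $d$. Choose $1-\beta$ to be the largest power of two for which $\rho=1-\beta^2\le1/(8n^2d^{r+1})$. Then $\beta^d\ge1/2$, and

$$\Pi=\sum_{k\ge0}(-\rho)^ks_k,\qquad s_k=\sum_{i,j}\binom{\langle\mathbf u_i,\mathbf v_j\rangle}{k}\le n^2d^k .$$

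For $k\le r$, the terms after the $k$-th have total absolute value at most $2n^2(\rho d)^{k+1}\le\rho^k/4$. Lemma 8 with $L_0=O(\log n)$ gives $\Pi$ to error $\rho^r/8$. Successive subtraction and rounding then recover the integers $s_0,\dots,s_r$.

For nonnegative integers $z_1,\dots,z_r$, inclusion–exclusion gives

$$\prod_{l=1}^rz_l=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}\binom{\sum_{l\in J}z_l}{r}.$$

Indeed, both sides count the $r$-element subsets of a disjoint union of sets of sizes $z_1,\dots,z_r$ that meet every one of these sets. A sum of inner products is the inner product of the concatenated vectors. It therefore suffices to compute $s_r$ once for each nonempty $J$. ∎

**Combining the results.** Apart from the EIG evaluations, Lemmas 7–9 take time $nd\,\mathrm{poly}(L)$ for lists of length $n$ and dimension $d$.

(a) Apply Lemma 8 with $\beta$ the largest power of two that is at most $1/(2n)$, and with $L_0=O(\log^3n)$. Then $\Pi\ge1$ if an orthogonal pair exists, and $\Pi\le1/4$ otherwise.

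(b) Let $i$ range over the edges between the first two parts, and $j$ over the edges between the third and fourth. Pad both lists with zero vectors to length $n^2$. The number of 5-cliques containing $i$ and $j$ is the product of four adjacency indicators and the number of common neighbors of the four endpoints in the fifth part.

Each indicator is the inner product of a unit vector determined by $i$ and a neighborhood vector determined by $j$, in dimension $n$. The last factor is an inner product in dimension $\lfloor n^{2\gamma}\rfloor\ge n$. Apply Lemma 9 with $r=5$.

(c) Let $i$ and $j$ range over the first two parts. The number of triangles containing both is their adjacency indicator times their number of common neighbors. These are inner products in dimensions $n$ and $\lfloor n^\gamma\rfloor\ge n$. Apply Lemma 9 with $r=2$.

In each case there are $O(1)$ instances with $L=\mathrm{polylog}(n)$, at most $t$ coalitions and at most $t^\gamma$ players. Here $t=O(n)$ in (a) and (c), and $t=O(n^2)$ in (b). The stated running times follow from $\kappa\ge1+\gamma$. ∎
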